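\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb,mathrsfs}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Se}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\BA}{\mathfrak{A}}
\newcommand{\BR}{\mathfrak{R}}
\newcommand{\BC}{\mathfrak{C}}
\newcommand{\Ku}{\mathring{\mathfrak{K}}}
\newcommand{\Acl}{\A^{\mathrm{cl}}}
\newcommand{\LOp}{\mathscr{L}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}

\title{Which boundary inputs admit every strictly proper finite-dimensional compensator?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boundary control systems on Hilbert spaces with finitely many inputs are connected to strictly proper finite-dimensional compensators, such as late-lumped observers. The closed loop is shown to generate a $C_0$-semigroup for every sensor and every compensator if and only if $(s-\A)^{-1}\B$ is bounded on a right half-plane. This condition is strictly weaker than admissibility, even for continuous inputs. If it fails for a single input, then, for a generic scalar sensor, every compensator of relative degree one gives an ill-posed loop. If it holds and the plant has compact resolvent and a Riesz basis of eigenvectors, every closed loop has spectrum-determined growth, without any gap condition. For plants with such a basis, compact resolvent and simple eigenvalues, the sufficient condition of Xu and Sallet is also necessary for all closed loops to be Riesz-spectral. It does not imply well-posedness, as a linear Korteweg--de Vries equation shows.
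\end{abstract}

\end{frontmatter}

\section{Introduction}

A late-lumping design ends with a finite-dimensional observer that is connected to the boundary input and output of an infinite-dimensional plant. For one such scheme, \cite{RWa} show that the closed loop is Riesz-spectral and infer that its stability can be read off from its eigenvalues. Their input operator need not be admissible. It is subject only to a condition from \cite{XS}, so that certain hyperbolic plants are treated together with analytic ones like those in \citep{Curtain,GM}. This suggests the following question. Exactly which input operators can be closed through every sensor and every strictly proper finite-dimensional compensator?

The answer depends only on where the lifting $\Phi(s)=(s-\A)^{-1}\B$ of the boundary input is bounded. For Hilbert state spaces and finitely many inputs, three results will be proven.
\begin{enumerate}
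\item All closed loops generate $C_0$-semigroups if and only if $\Phi$ is bounded on a right half-plane (Theorem~\ref{thm:gen}). Here $\A$ is an arbitrary generator. If the bound fails for a single input, a generic scalar sensor makes all loops of relative degree one ill-posed (Theorem~\ref{thm:generic}).
\item If $\A$ has compact resolvent and a Riesz basis of eigenvectors, the same bound gives spectrum-determined growth of all closed loops, however the eigenvalues cluster (Theorem~\ref{thm:sdg}).
\item For such $\A$ with simple eigenvalues, all closed loops are Riesz-spectral if and only if the condition of Xu and Sallet holds (Theorem~\ref{thm:rs}). The new part is the necessity.
\end{enumerate}
The two conditions are independent. In particular, the generation statement in \citep[Section~4.3]{RWa} needs an additional hypothesis: a design satisfying all its assumptions will be given that is ill-posed at every approximation order.

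The known generation theorems for boundary feedback assume more. Those of \cite{DS89} and of Weiss--Staffans type \citep{ABE} need admissibility, at least for continuous inputs. Analytic semigroups allow all finite-rank perturbations considered here, and they are the only ones that do so when the input operator varies as well \citep{DS88,AB}. The Hilbert space theorem of \cite{KW} and \cite{Batty} needs half-plane bounds for both $(s-\A)^{-1}\mathcal P$ and $\mathcal P(s-\A)^{-1}$, where $\mathcal P$ is the perturbation. For boundary feedback the second product does not map into the state space. \cite{NP} avoid admissibility by filtering both the input and the output. Theorem~\ref{thm:generic} shows when the resulting relative degree of at least two is unavoidable. No earlier necessary and sufficient condition for a given pair $(\A,\B)$ is known to the author.

Section~\ref{sec:prelim} fixes the setting. Generation is treated in Section~\ref{sec:wp} and the spectral properties in Section~\ref{sec:spec}. Section~\ref{sec:concl} contains closing remarks.

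\section{Preliminaries}
\label{sec:prelim}

\subsection{Basic notation}

The state space $\X$ is an infinite-dimensional separable complex Hilbert space. Spaces of bounded operators are written $\LOp(\cdot,\cdot)$, domains carry the graph norm, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The complex variable is $s=\xi+\ii\eta$. A \emph{generator} is the generator of a $C_0$-semigroup. Its growth bound is $\omega_0$, and $\omega_{\rm s}$ is the supremum of the real parts of its spectrum. Growth is \emph{spectrum-determined} if $\omega_0=\omega_{\rm s}$. An operator with compact resolvent is called \emph{Riesz-spectral} if it has a Riesz basis of generalized eigenvectors. A set is \emph{residual} if it contains a countable intersection of dense open sets.

\subsection{System structure}

The plant is
\begin{equation}\label{eq:plant}
\dot x=\BA x,\qquad u=\BR x,\qquad y=\BC x,
\end{equation}
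with $u\in\U=\C^m$ and $y$ in a finite-dimensional space $\Y$. The operator $\BA$ is closed, $\BR\in\LOp(D(\BA),\U)$ is onto, and $\A=\BA|_{\ker\BR}$ generates a semigroup $\T$ with resolvent $R(s)$. A \emph{sensor} is any $\BC\in\LOp(D(\BA),\Y)$.

With $\A$ extended to $\X$, one has $\BA=\A+\B\BR$ for a unique $\B\in\LOp(\U,D(\A^*)')$ \citep[Section~10.1]{TW}. Conversely, every scalar input operator $\B\notin\X$ arises in this way. For $s\in\rho(\A)$, the lifting $\Phi(s)=R(s)\B$ satisfies $\BA\Phi(s)=s\Phi(s)$ and $\BR\Phi(s)=I$. A point $\beta\in\rho(\A)$ is fixed. The resolvent identity gives
\begin{align}
\Phi(s)&=\Phi(s')+(s'-s)R(s')\Phi(s),\label{eq:lift1}\\
\Phi(s)&=(\beta-\A)R(s)\Phi(\beta).\label{eq:lift2}
\end{align}
In particular, $\Phi(s)\to0$ for real $s\to+\infty$.

A \emph{compensator} is a system
\begin{equation}\label{eq:comp}
\dot p=Fp+Gy,\qquad u=Hp,\qquad p\in\C^n .
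\end{equation}
In the scalar case it has relative degree one if $HG\ne0$. The closed-loop operator on $\X\times\C^n$ is
\begin{align*}
\Acl(x,p)&=(\BA x,\,Fp+G\BC x),\\
D(\Acl)&=\{(x,p)\in D(\BA)\times\C^n\mid \BR x=Hp\}.
\end{align*}
The loop is \emph{well-posed} if $\Acl$ is a generator. The loop of \cite{RWa} has this form. There, $\BR$ is replaced by $\BR-\Ku$, where $\Ku$ is the exactly realized unbounded part of the feedback, and the sensor is $(\BC,\Ku)$.

For $\K\in\LOp(\X,\U)$, let $\A_\K$ be the part of $\A+\B\K$ in $\X$. For \eqref{eq:plant} this is $\BA|_{\ker(\BR-\K)}$, but the definition and the following facts apply to any pair $(\A,\B)$. Let $s\in\rho(\A)$. The equation $(s-\A_\K)x=f$ is equivalent to $x=R(s)f+\Phi(s)\K x$. Hence $s$ is an eigenvalue of $\A_\K$ if $I-\K\Phi(s)$ is singular, and otherwise $\A_\K$ has the resolvent
\begin{equation}\label{eq:res}
R_\K(s)=R(s)+\Phi(s)\big(I-\K\Phi(s)\big)^{-1}\K R(s).
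\end{equation}
The second case occurs for large real $s$. Thus $\A_\K$ is closed, and $D(\A_\K)=(I-\Phi(s)\K)^{-1}D(\A)$ is dense.

A gain $\K=\K'R(\beta)$ with bounded $\K'$ is called \emph{smooth}. Smooth gains are dense, because $D(\A^*)$ is dense and $m<\infty$. By \eqref{eq:lift2} and the resolvent identity, they satisfy
\begin{equation}\label{eq:smooth}
\|\K\Phi(s)\|=O(1/\xi),\qquad \|\K R(s)\|=O(1/|s|)
\end{equation}
as $\xi\to\infty$, uniformly in $\eta$.

\subsubsection{Example system.}
On $\X=L^2(0,2\pi)$, take the damped linear Korteweg--de Vries equation
\begin{equation}\label{eq:kdv}
\begin{aligned}
\partial_tw&=-\partial_z^3w-w,\\
\partial_z^lw(0,t)&=\partial_z^lw(2\pi,t),\qquad l=1,2,\\
u(t)&=w(0,t)-w(2\pi,t),\\
y(t)&=\partial_z^2w(\pi/2,t).
\end{aligned}
\end{equation}
Here $D(\BA)$ is the subspace of $H^3(0,2\pi)$ given by the second line, and $\A+I$ is skew-adjoint. The eigenvectors are $\varphi_j=e^{\ii jz}/\sqrt{2\pi}$, $j\in\mathbb Z$. Integration by parts yields the eigenvalues and the modal input and output coefficients
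\begin{equation}\label{eq:kdvdata}
\lambda_j=\ii j^3-1,\qquad b_j=-\frac{j^2}{\sqrt{2\pi}},\qquad c_j=\ii^jb_j .
\end{equation}

\subsection{Properties of the involved operators}

None of the following conditions is a standing assumption.
\begin{itemize}
\item[(H)] $\Phi$ is bounded on some half-plane $\Re s>\omega$.
\item[(M)] $\A$ has compact resolvent and a Riesz basis $\{\varphi_j\}$ of eigenvectors, with eigenvalues $\lambda_j$.
\end{itemize}
Under (M), an equivalent scalar product that makes $\{\varphi_j\}$ orthonormal will be used. Then
\[
\Phi(s)=\sum_l\frac{\varphi_lb_l}{s-\lambda_l},\qquad
\|\Phi(s)\|_2^2=\sum_l\frac{|b_l|^2}{|s-\lambda_l|^2}
\]
with rows $b_l\in\C^{1\times m}$, and the columns $k_l=\K\varphi_l$ of a bounded gain are square-summable. If the eigenvalues are simple, put $d_j=\min_{l\ne j}|\lambda_j-\lambda_l|$ and $D_j=\{s:|s-\lambda_j|<d_j/3\}$.
\begin{itemize}
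\item[(D)] $\Phi$ is bounded outside $\bigcup_jD_j$.
\end{itemize}
This is the condition of Xu and Sallet in the form of Assumption~2 in \citep{RWa}. It implies (H) if the disks lie in a left half-plane, for instance if the $d_j$ are bounded.

Condition (H) holds for admissible $\B$. By \eqref{eq:lift2}, it holds for every $\B$ if $\T$ is analytic. For groups it is equivalent to admissibility \citep[Section~5.2]{TW}.

\subsubsection{A system outside the known classes.}
Let $\A$ be diagonal with the eigenvalues $\lambda_j=-2^j+\ii4^j$ and $\lambda_j+\ii$, $j\ge1$, both with input coefficient $2^j$. For $\xi\ge0$, each term $4^j/|s-\lambda_j|^2$ is at most $1$. It is at most $4^{1-j}$ unless $|\eta-4^j|<4^j/2$, which happens for at most one $j$. The second family is a translate of the first, so (H) holds. The semigroup is not analytic, and (D) fails because the gaps equal $1$.

Admissibility is excluded with test functions like those of \cite{JPPRS}. Let $\chi\ne0$ be continuous and supported in $[1,2]$, with $0\le\chi\le1$, and put $u_j(t)=\chi(2^jt)e^{-\ii4^jt}$. The $\lambda_j$-coordinate of $\int_0^1\T(t)\B u_j(t)\,dt$ is $c=\int e^{-t}\chi(t)\,dt>0$. By the parallelogram law, some choice of signs in $u=\sum_{j\le N}\pm u_j$ gives
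\[
\Big\|\int_0^1\T(t)\B u(t)\,dt\Big\|\ge c\sqrt N,\qquad \|u\|_\infty\le1 .
\]
Thus $\B$ is not admissible even for continuous inputs.

\subsection{Results from the literature}
\label{sec:tools}

\emph{Generation} \citep{Gomilko,SF}. Let a closed, densely defined operator on a Hilbert space have a resolvent $Q(s)$ for all $\xi>0$. It generates a bounded semigroup if and only if, for every $x$,
\begin{equation}\label{eq:gsf}
\sup_{\xi>0}\ \xi\int_{\mathbb R}\big(\|Q(s)x\|^2+\|Q(s)^*x\|^2\big)\,d\eta<\infty .
\end{equation}
This criterion has been applied to perturbation problems by \cite{Batty} and \cite{Paunonen}, among others.

\emph{Riesz bases} \citep[Theorem~6.3]{Guo}. Let $\{\varphi_j\}_{j\ge1}$ be a Riesz basis. A densely defined operator with compact resolvent is Riesz-spectral if, for some $N$, it has generalized eigenvectors $x_j$, $j>N$, with $\sum_{j>N}\|x_j-\varphi_j\|^2<\infty$.

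\emph{Analytic capacity} \citep{Tolsa03,Tolsa14}. The analytic capacity $\gamma$ of compact plane sets is monotone. It equals the radius for a disk and is at least a quarter of the diameter for a connected set. There is an absolute constant $c_0$ with the following two properties. First, $\gamma(\bigcup E_l)\le c_0\sum\gamma(E_l)$ for finite unions. Second, every compact $E$ carries a positive measure $\nu$ with
\begin{equation}\label{eq:tolsa}
\gamma(E)\le c_0\nu(E),\qquad\Big|\int\frac{d\nu(s)}{s-\lambda}\Big|\le1\quad(\lambda\notin E).
\end{equation}

\section{Well-posedness of the closed loop}
\label{sec:wp}

\subsection{Reduction to bounded state feedback}

Every $x\in D(\BA)$ equals $R(\beta)(\beta-\BA)x+\Phi(\beta)\BR x$. Therefore
\begin{equation}\label{eq:sensor}
\BC=\Se(\beta-\BA)+D\BR
\end{equation}
with $\Se=\BC R(\beta)$ and $D=\BC\Phi(\beta)$. The map $\BC\mapsto(\Se,D)$ is an isomorphism from the space of sensors onto $\LOp(\X,\Y)\times\LOp(\U,\Y)$. The next lemma combines the substitution of \cite{Fattorini} with its dual. A similar pair of transformations appears in \citep{NP}.

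\begin{lem}\label{lem:red}
The following statements hold.
\begin{itemize}
\item[(a)] For any $F_0\in\C^{n\times n}$, let $\tilde\A=\A\oplus F_0$ and $\tilde\B=\B\oplus I$. Then $\Acl$ is similar to $\tilde\A_{\tilde\K}$ for a bounded $\tilde\K$. The similarity differs from $I$ by an operator of finite rank.
\item[(b)] $\Acl$ is a generator if and only if $\A_{-HG\Se}$ is one.
\item[(c)] For each bounded $\K$, some closed loop with $-HG\Se=\K$ is similar to $(x,q)\mapsto(\BA x,\beta q)$ with boundary condition $\BR x=\K x+q$. Its part in $\X\times\{0\}$ is $\A_\K$.
\end{itemize}
\end{lem}

\begin{pf}
Put $q=p+G\Se x$ and $\K=-HG\Se$. By \eqref{eq:sensor}, the closed loop becomes
\begin{gather*}
\dot x=\BA x,\qquad \BR x=\K x+Hq,\qquad \dot q=\mathcal N(x,q),\\
\mathcal N(x,q)=(F+GDH)(q-G\Se x)+\beta G\Se x .
\end{gather*}
Since $\mathcal N$ is bounded, (a) holds with
\[
\tilde\K(x,q)=(\K x+Hq,\ \mathcal N(x,q)-F_0q).
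\]
For (b), take a large real $r$ and $\Psi=\Phi(r)(I-\K\Phi(r))^{-1}$. Then $(\BR-\K)\Psi=I$ and $\BA\Psi=r\Psi$. In the variables $z=x-\Psi Hq$ and $q$, the domain is $D(\A_\K)\times\C^n$, and
\[
\dot z=\A_\K z+\Psi H\big(rq-\mathcal N(x,q)\big).
\]
So $\Acl$ is similar to a bounded perturbation of $\A_\K\oplus0$. For (c), choose $\Se=-\K$, $D=0$, $F=\beta I$ and $G=H=I$. \qed
\end{pf}

Part (a) remains valid if a bounded state feedback is added to $u$. The sufficiency statements in Theorems~\ref{thm:gen}, \ref{thm:sdg} and \ref{thm:rs} are derived from (a). For a late-lumping design, their hypotheses may therefore be checked on the desired system.

\subsection{Characterization of the input operators}

\begin{thm}\label{thm:gen}
The following are equivalent.
\begin{itemize}
\item[(i)] Condition (H) holds.
\item[(ii)] $\Acl$ is a generator for every sensor and every compensator \eqref{eq:comp}.
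\item[(iii)] $\A_\K$ is a generator for every $\K\in\LOp(\X,\U)$.
\item[(iv)] For every $\K\in\LOp(\X,\U)$, the eigenvalues of $\A_\K$ lie in some left half-plane.
\end{itemize}
In this case the corresponding semigroups satisfy, for $t\ge0$,
\[
\|\T_\K(t)-\T(t)\|_2<\infty,\quad \|\T^{\rm cl}(t)-\T(t)\oplus I\|_2<\infty .
\]
\end{thm}

\begin{pf}
Assume (i) and fix $\K$. Smooth gains are dense and $\Phi$ is bounded, so \eqref{eq:smooth} shows that $\K\Phi(s)\to0$ as $\xi\to\infty$, uniformly in $\eta$. After subtracting a large multiple of $I$ from $\A$, one has
\[
\|\T(t)\|\le M,\qquad\|\Phi(s)\|\le M,\qquad\|\K\Phi(s)\|\le\tfrac12
\]
for $t\ge0$ and $\xi>0$. By \eqref{eq:res}, the difference $E=R_\K-R$ satisfies $\|E(s)\|_2\le2M\|\K R(s)\|_2$. The Hilbert--Schmidt operators form a Hilbert space that contains $\K$, so Plancherel's theorem yields
\begin{equation}\label{eq:hs}
\begin{aligned}
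\int_{\mathbb R}\|E(s)\|_2^2\,d\eta
&\le8\pi M^2\int_0^\infty e^{-2\xi t}\|\K\T(t)\|_2^2\,dt\\
&\le4\pi M^4\|\K\|_2^2/\xi .
\end{aligned}
\end{equation}
This bounds $E$ and $E^*$ at the same time. As $R$ satisfies \eqref{eq:gsf}, so does $R_\K$, and (iii) follows.

Now apply Plancherel's theorem to $E(s)x$ and sum over $x$ in an orthonormal basis. By \eqref{eq:hs}, $W(t)=\T_\K(t)-\T(t)$ is Hilbert--Schmidt for almost every $t$. Every positive time is a sum of two such times, and
\[
W(t+t')=W(t)\T_\K(t')+\T(t)W(t').
\]
Hence $W(t)$ is Hilbert--Schmidt for all $t$. The pair $(\tilde\A,\tilde\B)$ also satisfies (H). The same argument and Lemma~\ref{lem:red}(a) thus give (ii) and the statement on $\T^{\rm cl}$.

Lemma~\ref{lem:red}(b),(c) shows that (ii) implies (iii), and (iii) clearly implies (iv).

Finally, let (H) fail. Then it fails for one column of $\B$, and by using only that input one may assume $m=1$. A category argument will be used, as in \citep{AB}. Choose $s_j$ with $\xi_j\to\infty$ such that $\psi_j=\Phi(s_j)$ satisfies $\|\psi_j\|\to\infty$. For integers $N>\omega_0(\A)$, let $O_N$ be the set of gains for which $1-\K\Phi$ has a zero in $\Re s>N$. This holomorphic function tends to $1$ along the real axis, so its zeros are isolated, and $O_N$ is open by Rouch\'e's theorem. For smooth $\K$ and large $j$, the gain
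\[
\K+(1-\K\psi_j)\langle\cdot,\psi_j\rangle/\|\psi_j\|^2
\]
belongs to $O_N$, and it tends to $\K$ by \eqref{eq:smooth}. Thus $O_N$ is dense. By Baire's theorem some gain lies in every $O_N$, and (iv) fails. \qed
\end{pf}

In particular, if $\A$ generates a group, (ii) holds exactly for admissible $\B$.

\subsection{Loops with a fixed sensor}

If (H) fails, the loss of well-posedness is not confined to special compensators.

\begin{thm}\label{thm:generic}
Let $\U=\Y=\C$ and let (H) fail. Then there is a residual set of sensors in $\LOp(D(\BA),\C)$, each of which has the following property: a compensator gives a well-posed loop if and only if $HG=0$.
\end{thm}

\begin{pf}
By Lemma~\ref{lem:red}(b), $HG=0$ always gives a generator. It remains to find a residual set of $\Se\in\LOp(\X,\C)$ such that $\A_{h\Se}$ is not a generator for any $h\ne0$.

\emph{Step 1.} There are points $s_j$, with $\psi_j=\Phi(s_j)$, such that
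\[
\xi_j\to\infty,\qquad\|\psi_j\|\to\infty,\qquad\xi_j\|R(s_j)\|\ge\tfrac12 .
\]
The first two properties can be met because (H) fails. If the third fails at $s$, move to the right until the first point $s'$ with $\xi'\|R(s')\|=1/2$. It exists because $\xi R(\xi+\ii\eta)\to I$ strongly for fixed $\eta$. Since $0<s'-s\le\xi'$, \eqref{eq:lift1} gives $\|\Phi(s')\|\ge\|\Phi(s)\|/2$.

The operators $\xi_j|s_j|^{-1}(\beta-\A)R(s_j)$ are uniformly bounded and tend to zero on $D(\A)$, hence strongly. By \eqref{eq:lift2}, $\xi_j\|\psi_j\|/|s_j|\to0$. Together with \eqref{eq:smooth}, this shows for smooth $\Se$ that
\begin{equation}\label{eq:negl}
\Se\psi_j\to0,\qquad\xi_j\|\psi_j\|\,\|\Se R(s_j)\|\to0 .
\end{equation}

\emph{Step 2.} There are functionals $e_j$ with
\[
\|e_j\|\le2,\qquad e_j\psi_j=\|\psi_j\|,\qquad\xi_j\|e_jR(s_j)\|\ge\tfrac16 .
\]
Indeed, take a unit functional $f$ with $\xi_j\|fR(s_j)\|\ge1/3$. Decompose it orthogonally as $f=ae+f'$, where $e=\langle\cdot,\psi_j\rangle/\|\psi_j\|$ and $f'\psi_j=0$. In
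\[
f=\tfrac{a+1}2(e+f')+\tfrac{a-1}2(e-f')
\]
both coefficients have modulus at most one. So one of $e\pm f'$ is suitable.

\emph{Step 3.} For $N\in\mathbb N$ and nonzero $w\in\mathbb Q+\ii\mathbb Q$, let $Z_{N,w}$ be the closed set of all $\Se$ such that
\begin{equation}\label{eq:Z}
\xi_j\|\psi_j\|\,\|\Se R(s_j)\|\le N|w-\Se\psi_j|+|w|/12
\end{equation}
for every $j\ge N$. Suppose that $\A_{h\Se}$ is a generator for some $h\ne0$. By \eqref{eq:res} and the Hille--Yosida estimate, there is $N$ such that, for $j\ge N$,
\[
\frac{\xi_j\|\psi_j\|\,\|\Se R(s_j)\|}{|h^{-1}-\Se\psi_j|}
=\xi_j\|R_{h\Se}(s_j)-R(s_j)\|\le N .
\]
Hence $\Se\in Z_{N,w}$ for $w$ sufficiently close to $h^{-1}$.

Each $Z_{N,w}$ has empty interior. To see this, let $\Se$ be smooth and put $\Se_j=\Se+we_j/\|\psi_j\|$, so that $\Se_j\to\Se$. Insert $\Se_j$ into the $j$th inequality \eqref{eq:Z}. By \eqref{eq:negl}, the left side is at least $|w|/6-o(1)$, while the right side tends to $|w|/12$. So $\Se_j\notin Z_{N,w}$ for large $j$. The complement of the countable union of the $Z_{N,w}$ is the required set. \qed
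\end{pf}

For a given sensor, a single test often decides between the two cases.

\begin{prop}
Let $\U=\Y=\C$, and let $\BC\Phi(s)/s\to0$ as $\xi\to\infty$, uniformly in $\eta$. If one compensator with $HG\ne0$ gives a well-posed loop, then every compensator does.
\end{prop}

\begin{pf}
By \eqref{eq:sensor}, $\BC\Phi(s)=(\beta-s)\Se\Phi(s)+D$, so $\Se\Phi(s)\to0$ in the same sense. Let $\A_{h\Se}$ be a generator with $h\neq0$. For any $h'$, \eqref{eq:res} gives
\[
R_{h'\Se}-R=\frac{h'(1-h\Se\Phi)}{h(1-h'\Se\Phi)}\,(R_{h\Se}-R),
\]
and the scalar factor is bounded on a right half-plane. After a common shift, \eqref{eq:gsf} therefore passes from $R$ and $R_{h\Se}$ to $R_{h'\Se}$. Lemma~\ref{lem:red}(b) completes the proof. \qed
\end{pf}

\section{Spectral properties of the closed loop}
\label{sec:spec}

\subsection{Spectrum-determined growth}

By Theorem~\ref{thm:gen}, under (H) the feedback leaves the essential growth bound unchanged. It must still be excluded that all eigenvalues move to the left of this bound. Without gaps there are no obvious contours that keep them in place. Such contours are supplied by the next lemma, a form of Tolsa's weak-type estimate for the Cauchy transform \citep{Tolsa14}.

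\begin{lem}\label{lem:cap}
Let $g(s)=\sum_{l\in J}M_l/(s-\lambda_l)$ with $J$ finite and $M_l\in\C^{m\times m}$. Every connected component of the compact set
\[
Z=\{\lambda_l:l\in J\}\cup\{s:\|g(s)\|\ge1/2\}
\]
has diameter at most $64c_0^2m^3\sum_l\|M_l\|$.
\end{lem}

\begin{pf}
Let $\varepsilon>0$. The set $Z$ is covered by the closed $\varepsilon$-disks about the $\lambda_l$ and by the $4m^2$ compact sets
\[
E=\Big\{s:\min_l|s-\lambda_l|\ge\varepsilon,\ \Re\big(\theta g_{ab}(s)\big)\ge\tfrac1{4m}\Big\},
\]
where $\theta^4=1$ and $g_{ab}$ is an entry of $g$. For the measure in \eqref{eq:tolsa},
\[
\frac{\nu(E)}{4m}\le\Big|\int g_{ab}\,d\nu\Big|\le\sum_l\|M_l\|.
\]
Thus $\gamma(Z)\le c_0|J|\varepsilon+16c_0^2m^3\sum_l\|M_l\|$. Let $\varepsilon\to0$ and use the lower bound for connected sets. \qed
\end{pf}

\begin{thm}\label{thm:sdg}
Assume (H) and (M). Then, for every sensor and every compensator,
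\[
\omega_0(\Acl)=\omega_{\rm s}(\Acl)\ge\limsup_{j\to\infty}\Re\lambda_j .
\]
\end{thm}

\begin{pf}
For diagonal $F_0$, the pair $(\tilde\A,\tilde\B)$ again satisfies (H) and (M). By Lemma~\ref{lem:red}(a), it suffices to treat $\A_\K$ for arbitrary $m$.

The essential growth bound of $\T$ is $\alpha=\limsup\Re\lambda_j$. Since $\T_\K(t)-\T(t)$ is compact, $\T_\K$ has the same one. Therefore $\omega_0(\A_\K)=\max\{\alpha,\omega_{\rm s}(\A_\K)\}$ \citep[Corollary~IV.2.11]{EN}. It remains to prove $\omega_{\rm s}(\A_\K)\ge\alpha$ for finite $\alpha$.

Choose eigenvalues $\mu_j$ of $\A$ with $|\mu_j|\to\infty$ and $\Re\mu_j\to\alpha$. Fix $a>0$ such that all $s_j=\mu_j+a$ lie in the half-plane of (H). The sequences $(|b_l|/|s_j-\lambda_l|)_l$ are bounded in $l^2$ and tend to zero in each coordinate. Hence
\[
\delta_j=\sum_l\frac{|k_l|\,|b_l|}{|s_j-\lambda_l|}\to0 .
\]
Fix $r>0$, and put $\Delta_j=\{s:|s-\mu_j|<r\}$ and
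\[
J_j=\{l:|\lambda_l-\mu_j|\le2r\},\qquad g_j(s)=\sum_{l\in J_j}\frac{k_lb_l}{s-\lambda_l}.
\]
For $s\in\Delta_j$ and $l\notin J_j$, one has $|s_j-\lambda_l|\le(2+a/r)|s-\lambda_l|$. Consequently,
\begin{align}
\|\K\Phi(s)-g_j(s)\|&\le(2+a/r)\delta_j\quad\text{on }\Delta_j\cap\rho(\A),\label{eq:far}\\
\sum_{l\in J_j}\|k_lb_l\|&\le(a+2r)\delta_j .\label{eq:near}
\end{align}

Let $Z_j$ be the set of Lemma~\ref{lem:cap} for $g_j$, and let $j$ be large. By \eqref{eq:near}, the component of $Z_j$ containing $\mu_j$ lies in $\Delta_j$. As $Z_j$ is compact, this component is contained in a relatively open and closed subset of $Z_j$ that lies in $\Delta_j$. Covering that subset with small squares gives an open set $V\ni\mu_j$ with polygonal boundary, $\overline V\subset\Delta_j$ and $\partial V\cap Z_j=\emptyset$.

Now $\partial V\subset\rho(\A)$, and $\|\K\Phi\|<1$ on $\partial V$ by \eqref{eq:far}. By \eqref{eq:res}, the Riesz projection of $\A_{t\K}$ for $V$ is defined and continuous for $0\le t\le1$. It is nonzero for $t=0$, hence also for $t=1$. So $\A_\K$ has an eigenvalue in $\Delta_j$ for all large $j$, and $\omega_{\rm s}(\A_\K)\ge\alpha-r$. Since $r$ is arbitrary, the claim follows. \qed
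\end{pf}

The theorem covers, for example, two transport loops with incommensurate travel times and a common input. With eigenvalues $\ii\mathbb Z\cup\ii\sqrt2(\mathbb Z+\frac12)$ and $b_j=1$, condition (H) holds and (D) fails.

\subsubsection{Failure without (H).}
In Theorem~\ref{thm:sdg}, (H) cannot be replaced by well-posedness of the particular loop. The following feedback imitates the Jordan blocks in the example of \cite{Zabczyk}.

Let $\X=\bigoplus_{N\ge2}\C^N$, let $U_N$ be the cyclic shift $f^N_1\mapsto f^N_2\mapsto\dots\mapsto f^N_N\mapsto f^N_1$ of the standard basis, and let $\eta_N=100^N$. Put
\begin{gather*}
\A=\bigoplus_N(\ii\eta_N+U_N),\qquad\B=(Nf_1^N)_N,\\
\K x=-\sum_NN^{-1}\langle x_N,f_N^N\rangle .
\end{gather*}
Then $\A$ is normal and satisfies (M), with simple eigenvalues. All modal coefficients of $\B$ and $\K$ are nonzero, so no eigenvalue of $\A$ is an eigenvalue of $\A_\K$.

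Write $z_L=s-\ii\eta_L$, so that $\K\Phi(s)=-\sum_L(z_L^L-1)^{-1}$. If $N$ minimizes $|z_N|$, then $|z_L|\ge\eta_{\max(L,N)}/3$ for $L\ne N$. This gives
\begin{equation}\label{eq:zab}
1-\K\Phi(s)=\frac{z_N^N}{z_N^N-1}+\varepsilon,\quad|\varepsilon|\le\frac{18N}{\eta_N^2}\le\frac1{\eta_N}.
\end{equation}
For $\xi\ge1/2$, the first term has modulus at least $1/(1+2^N)>1/\eta_N$. Hence $\omega_{\rm s}(\A_\K)\le1/2$.

For $\xi\ge2$, \eqref{eq:zab} gives $|1-\K\Phi|\ge1/2$. The block diagonal part of $\Phi\K R$ is $R\mathcal PR$ with $\|\mathcal P\|=1$ and $\|R\|\le1$. A block $(N,L)$ with $N\ne L$ has norm at most
\[
\frac{4N}{L|z_N||z_L|}\le\frac{4N}{L|\eta_N-\eta_L|}\Big(\frac1{|z_N|}+\frac1{|z_L|}\Big).
\]
The coefficients are summable, and $\int|z_N|^{-2}d\eta=\pi/\xi$. By \eqref{eq:res} and Minkowski's inequality, $\A_\K-2I$ satisfies \eqref{eq:gsf}, so $\A_\K$ is a generator.

At $s=3/4+\ii\eta_N$, one has $\|R\|\le4$, $\|\Phi\|\ge N/2$ and $\|\K R\|\ge1/(2N)$, while \eqref{eq:zab} tends to zero. Thus $R_\K$ is unbounded on this line, and
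\[
\omega_{\rm s}(\A_\K)\le\tfrac12<\tfrac34\le\omega_0(\A_\K).
\]
By Lemma~\ref{lem:red}(b),(c) with $\beta=-2$, the same inequalities hold for a well-posed loop with a first-order compensator.

\subsection{The Riesz-spectral property}

\begin{thm}\label{thm:rs}
Assume (M) with simple eigenvalues. The following are equivalent.
\begin{itemize}
\item[(i)] Condition (D) holds.
\item[(ii)] $\Acl$ is Riesz-spectral for every sensor and every compensator.
\item[(iii)] $\A_\K$ is Riesz-spectral for every $\K\in\LOp(\X,\U)$.
\end{itemize}
\end{thm}

For a single input, sufficiency is due to \cite{XS} and, for their observer, to \cite{RWa}. A short proof is included because several inputs and the eigenvalue asymptotics are needed.

\begin{pf}
By \eqref{eq:res} and Lemma~\ref{lem:red}(a), all operators concerned have compact resolvent. Let $\Phi_j$ and $R_j$ denote the modal expansions of $\Phi$ and $R$ without their $j$th terms.

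\emph{Sufficiency.} Let $\|\Phi\|_2\le M$ outside the disks. For $s\in\overline{D_j}$ and $l\ne j$, one has $|s-\lambda_l|\ge\frac23|\lambda_j-\lambda_l|$. In particular, $\partial D_j$ meets no disk. Hence $|b_j|\le Md_j/3$, and $\|\Phi_j\|_2\le M$ on $\overline{D_j}$ by the maximum principle. Each fixed coordinate of $\Phi_j$ tends to zero uniformly on $\overline{D_j}$ as $j\to\infty$. Therefore so does $\K\Phi_j$.

For large $j$, the function $u_j(s)=(I-\K\Phi_j(s))^{-1}k_j$ thus satisfies $|u_j|\le2|k_j|$, and $s\mapsto\lambda_j+b_ju_j(s)$ maps $\overline{D_j}$ into itself. Let $\nu_j$ be a fixed point and put
\[
x_j=\varphi_j+\Phi_j(\nu_j)u_j(\nu_j).
\]
Then $\K x_j=u_j(\nu_j)$ and $(\nu_j-\A)x_j=\B u_j(\nu_j)$. So $x_j$ is an eigenvector of $\A_\K$, with $\|x_j-\varphi_j\|\le2M|k_j|$. Guo's theorem gives (iii). For $m=1$ the construction also shows
\begin{equation}\label{eq:asym}
\nu_j=\lambda_j+b_jk_j(1+o(1)).
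\end{equation}

Next, (D) is equivalent to
\begin{equation}\label{eq:xs}
\sup_j\|\Phi_j(\lambda_j)\|_2<\infty .
\end{equation}
One direction has just been seen. For the other, let $s$ lie outside the disks and let $\lambda_j$ be an eigenvalue nearest to $s$. Then $|\lambda_j-\lambda_l|\le2|s-\lambda_l|$, so $\|\Phi_j(s)\|_2\le2\|\Phi_j(\lambda_j)\|_2$. The remaining term is at most $3|b_j|/d_j\le3\|\Phi_l(\lambda_l)\|_2$, where $|\lambda_l-\lambda_j|=d_j$.

Choose $F_0$ diagonal with distinct eigenvalues in $\rho(\A)$. Then \eqref{eq:xs} passes to $(\tilde\A,\tilde\B)$, and Lemma~\ref{lem:red}(a) gives (ii).

\emph{Necessity.} Let \eqref{eq:xs} fail. As before, one may assume $m=1$, so that the vectors $v_j=\Phi_j(\lambda_j)$ are unbounded. Let $O_N$ be the set of gains for which $\A_\K$ has a Riesz projection of rank one and norm greater than $N$. It is open by \eqref{eq:res}.

To prove density, let $\K^0$ have finitely many nonzero coefficients. Then $\K^0v_j\to0$. For suitable large $j$, the gain
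\[
\K^1=\K^0+(1-\K^0v_j)\langle\cdot,v_j\rangle/\|v_j\|^2
\]
is arbitrarily close to $\K^0$ and satisfies $\K^1\varphi_j=0$ and $\K^1v_j=1$. Fix such a $j$, and let $\varepsilon>0$.

If $b_j\ne0$, take $\K=(1-\varepsilon)\K^1$. Then $\K R=\K R_j$ and $\K\Phi=\K\Phi_j$ are holomorphic at $\lambda_j$, and $1-\K\Phi_j(\lambda_j)=\varepsilon$. The residue of \eqref{eq:res} at $\lambda_j$ is
\[
\varphi_j\Big(\langle\cdot,\varphi_j\rangle+\frac{1-\varepsilon}{\varepsilon}\,b_j\K^1R_j(\lambda_j)\Big),
\]
where $\K^1R_j(\lambda_j)\ne0$ because $\K^1\ne0$ and $\K^1\varphi_j=0$. If $b_j=0$, take $\K=(1-\varepsilon)\K^1+\sqrt\varepsilon\langle\cdot,\varphi_j\rangle$. Then $\Phi=\Phi_j$, and the residue is
\[
(\varphi_j+\varepsilon^{-1/2}v_j)\langle\cdot,\varphi_j\rangle .
\]
In both cases the residue has rank one, and its norm tends to infinity as $\varepsilon\to0$. So $O_N$ is dense.

By Baire's theorem, some $\A_\K$ has an unbounded family of Riesz projections. The closed loop of Lemma~\ref{lem:red}(c) has one too, since its projections restrict to those of $\A_\K$. The Riesz projections of a Riesz-spectral operator are coordinate projections of a Riesz basis, and so are uniformly bounded. Hence (ii) and (iii) both fail. \qed
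\end{pf}

\subsubsection{Application to the example system.}
For \eqref{eq:kdv}, the inequality $|j^3-l^3|\ge\frac34l^2|j-l|$ gives \eqref{eq:xs}, so (D) holds. The gain $\K=-HG\Se$ has the coefficients $k_j=HGc_j/(\lambda_j-\beta)$. By \eqref{eq:kdvdata} and \eqref{eq:asym},
\[
\nu_j=\ii j^3-1+\frac{HG}{2\pi}\,\ii^{j-1}j\,(1+o(1)),\qquad j\to+\infty .
\]
If $HG\ne0$, the real parts tend to $+\infty$ along one residue class modulo $4$. By Lemma~\ref{lem:red}(b), \emph{a compensator gives a well-posed loop with \eqref{eq:kdv} if and only if $HG=0$.} In particular, (D) does not imply (H).

Now apply the scheme of \cite{RWa}, with vanishing unbounded parts of both gains and the bounded parts
\[
\K=-b_1^{-1}\langle\cdot,\varphi_1\rangle,\qquad\mathcal L=-c_1^{-1}\varphi_1 .
\]
The desired operator $\A_\K$ keeps the eigenpairs with $j\ne1$. Its remaining eigenvalue is $\lambda_1-1$, with eigenvector $\Phi(\lambda_1-1)$, whose $\varphi_1$-coordinate is nonzero. So it is an exponentially stable Riesz-spectral generator with simple eigenvalues. By duality, the same holds for the desired observer operator $\A+\mathcal L\BC$. Bounded feedbacks of $\A_\K$ are bounded feedbacks of $\A$, so $(\A_\K,\B)$ satisfies (D) by Theorem~\ref{thm:rs}. The observer intermediate operator is $\A$. Thus Assumptions~1--3 of that paper hold.

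The measurement enters their modal observer only through the injection $L(\hat y-y)$, and the feedback is $u=K^{\mathsf T}\hat p$, where $K$ and $L$ collect the modal coefficients of the gains.\footnote{The observer equations are used here. The resulting term $-L\BC$ is missing from the displayed closed-loop operator in that paper.} With the mode $j=1$ listed first,
\[
HG=-K^{\mathsf T}L=-(b_1c_1)^{-1}\ne0
\]
for every order $n\ge1$ and every choice of the lifting points. The closed loop is always Riesz-spectral and never a generator.

The generation statements in \citep[Section~4.3]{RWa} and \citep[Lemma~3.2]{RWb} therefore do not follow from the assumptions made there. They hold if the desired operator is a generator satisfying (H). Their hyperbolic example is not affected, since its desired eigenvalues have bounded gaps.

\section{Conclusion}
\label{sec:concl}

On Hilbert spaces and with finitely many inputs, boundedness of the lifting on a right half-plane is exactly the condition under which all strictly proper finite-dimensional loops are well-posed. It covers admissible inputs and analytic plants, and also systems of neither type. For plants with compact resolvent and a Riesz basis of eigenvectors, it justifies the eigenvalue test for stability without a gap condition. If these eigenvalues are simple, the condition of Xu and Sallet characterizes a different property, namely that all closed loops are Riesz-spectral.

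Both necessity statements concern the set of all sensors, and a particular sensor may behave well without either condition. For a design in which the half-plane bound is not available, the constraint $HG=0$ always secures well-posedness.

\begin{thebibliography}{99}

\bibitem[Adler et~al.(2014)]{ABE}
Adler, M., Bombieri, M., and Engel, K.-J. (2014). On perturbations of generators of $C_0$-semigroups. arXiv:1402.1353.

\bibitem[Arendt and Batty(2006)]{AB}
Arendt, W. and Batty, C.J.K. (2006). Rank-1 perturbations of cosine functions and semigroups. \emph{J. Funct. Anal.}, 238, 340--352.

\bibitem[Batty(2005)]{Batty}
Batty, C.J.K. (2005). On a perturbation theorem of Kaiser and Weis. \emph{Semigroup Forum}, 70, 471--474.

\bibitem[Curtain(1984)]{Curtain}
Curtain, R.F. (1984). Finite dimensional compensators for parabolic distributed systems with unbounded control and observation. \emph{SIAM J. Control Optim.}, 22, 255--276.

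\bibitem[Desch and Schappacher(1988)]{DS88}
Desch, W. and Schappacher, W. (1988). Some perturbation results for analytic semigroups. \emph{Math. Ann.}, 281, 157--162.

\bibitem[Desch and Schappacher(1989)]{DS89}
Desch, W. and Schappacher, W. (1989). Some generation results for perturbed semigroups. In \emph{Semigroup Theory and Applications}, 125--152. Dekker.

\bibitem[Engel and Nagel(2000)]{EN}
Engel, K.-J. and Nagel, R. (2000). \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer.

\bibitem[Fattorini(1968)]{Fattorini}
Fattorini, H.O. (1968). Boundary control systems. \emph{SIAM J. Control}, 6, 349--385.

\bibitem[Gomilko(1999)]{Gomilko}
Gomilko, A.M. (1999). Conditions on the generator of a uniformly bounded $C_0$-semigroup. \emph{Funct. Anal. Appl.}, 33, 294--296.

\bibitem[Gr\"une and Meurer(2022)]{GM}
Gr\"une, L. and Meurer, T. (2022). Finite-dimensional output stabilization for a class of linear distributed parameter systems -- a small-gain approach. arXiv:2104.06102.

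\bibitem[Guo(2001)]{Guo}
Guo, B.-Z. (2001). Riesz basis approach to the stabilization of a flexible beam with a tip mass. \emph{SIAM J. Control Optim.}, 39, 1736--1747.

\bibitem[Jacob et~al.(2021)]{JPPRS}
Jacob, B., Partington, J.R., Pott, S., Rydhe, E., and Schwenninger, F.L. (2021). Laplace--Carleson embeddings and infinity-norm admissibility. arXiv:2109.11465.

\bibitem[Kaiser and Weis(2003)]{KW}
Kaiser, C. and Weis, L. (2003). A perturbation theorem for operator semigroups in Hilbert spaces. \emph{Semigroup Forum}, 67, 63--75.

\bibitem[Natarajan and Paunonen(2026)]{NP}
Natarajan, V. and Paunonen, L. (2026). Reduced-order control of parabolic systems with unbounded input and output operators. arXiv:2612.43405.

\bibitem[Paunonen(2014)]{Paunonen}
Paunonen, L. (2014). Robustness of strong stability of semigroups. \emph{J. Differential Equations}, 257, 4403--4436.

\bibitem[Riesmeier and Woittennek(2022a)]{RWa}
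Riesmeier, M. and Woittennek, F. (2022a). Late lumping of observer-based state feedback for boundary control systems. arXiv:2211.13784.

\bibitem[Riesmeier and Woittennek(2022b)]{RWb}
Riesmeier, M. and Woittennek, F. (2022b). Late lumping of transformation-based feedback laws for boundary control systems. arXiv:2211.01238.

\bibitem[Shi and Feng(2000)]{SF}
Shi, D.-H. and Feng, D.-X. (2000). Characteristic conditions of the generation of $C_0$ semigroups in a Hilbert space. \emph{J. Math. Anal. Appl.}, 247, 356--376.

\bibitem[Tolsa(2003)]{Tolsa03}
Tolsa, X. (2003). Painlev\'e's problem and the semiadditivity of analytic capacity. \emph{Acta Math.}, 190, 105--149.

\bibitem[Tolsa(2014)]{Tolsa14}
Tolsa, X. (2014). \emph{Analytic Capacity, the Cauchy Transform, and Non-homogeneous Calder\'on--Zygmund Theory}. Birkh\"auser.

\bibitem[Tucsnak and Weiss(2009)]{TW}
Tucsnak, M. and Weiss, G. (2009). \emph{Observation and Control for Operator Semigroups}. Birkh\"auser.

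\bibitem[Xu and Sallet(1996)]{XS}
Xu, C.-Z. and Sallet, G. (1996). On spectrum and Riesz basis assignment of infinite-dimensional linear systems by bounded linear feedbacks. \emph{SIAM J. Control Optim.}, 34, 521--541.

\bibitem[Zabczyk(1975)]{Zabczyk}
Zabczyk, J. (1975). A note on $C_0$-semigroups. \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.}, 23, 895--898.

\end{thebibliography}

\end{document}
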